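# Privacy of SGD Beyond Injected Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is a randomized algorithm, yet its differential privacy guarantees rest on noise that is added to it. Whether SGD's own sampling noise can do this job has been studied empirically and under Gaussian idealizations. We prove that it can, for non-convex losses and over many epochs, provided that a gradient condition number $\kappa$ is bounded. The training loop is unmodified. Only the released point is perturbed, at a scale tied to a single step rather than to the length of training, and we show that some such perturbation is unavoidable. For $\beta$-smooth losses, $T$ steps of size $\eta$ on $n$ examples have privacy loss $\tilde O(\sqrt T(\sqrt\kappa/n+\eta\beta\kappa))$, and neither term can be removed. For analytic losses and step sizes below a threshold that depends only logarithmically on $n$, the second term disappears. In that case we recover, with the correct leading constant, the guarantee that would hold if the sampling noise were Gaussian.

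**Keywords:** SGD, Differential Privacy, Gradient Noise, Local Limit Theorems

## 1. Introduction

Models trained by SGD can leak information about individual training examples. Differential privacy (Dwork et al., 2006) is the accepted way to rule this out, and it is usually obtained by adding Gaussian noise to every gradient (Bassily et al., 2014; Abadi et al., 2016). Results on "privacy for free" (Wang et al., 2015) and on amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022) also concern algorithms that inject noise throughout training.

However, SGD is already noisy. Hyland and Tople (2019) found experimentally that the random seed affects the trained weights more than any single example does, and asked whether this randomness provides privacy. They estimated an "intrinsic" privacy level by treating the output as Gaussian. Related theory relies on similar idealizations or on weaker notions of privacy. Zhang et al. (2024) obtain privacy for aggregated updates that are Gaussian with a non-singular covariance. Leemann et al. (2023) use a large-batch normal approximation to study membership inference on typical examples. Noiseless privacy (Bhaskar et al., 2011) relies on the adversary's uncertainty about the data.

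These arguments do not cover actual SGD against an adversary who knows the rest of the dataset. Its noise takes at most $n$ values per step, and these values move with the iterate. The rigorous guarantees that we know of for the unmodified training loop perturb the output in proportion to its sensitivity. For convex losses, the sensitivity bound grows linearly with the number of epochs (Wu et al., 2017). For non-convex losses and a constant step size, the coupling argument of Hardt et al. (2016) gives a bound that grows exponentially. This leaves the following question:

> *Does the sampling noise of standard SGD provide the differential privacy that Gaussian noise of the same covariance would provide?*

Our starting point is a result on a different subject. Barzilai and Shamir (2026) showed that hardness results for multi-index models, previously known under adversarial or added gradient noise, hold for SGD itself. Their idea is that SGD's own noise acts like an isotropic random walk whenever a *gradient condition number* is bounded. They use this to control one projection of the weights, with fresh samples at each step. We use the same principle to control likelihood ratios, on a fixed dataset that is reused many times. Our contributions are as follows.

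- In Section 4, we answer the question affirmatively when the gradient condition number is bounded. Theorem 1 covers smooth losses, with explicit constants. Theorem 2 covers analytic losses, allows much larger step sizes when $n$ is large, and has the optimal leading constant. To our knowledge, these are the first differential privacy guarantees in which SGD's sampling noise masks an example's accumulated influence. Section 3 explains the ideas informally.

- In Section 5, we verify the assumptions for single neurons, including a non-convex loss. For regularized logistic regression, standard SGD then attains the excess risk $\tilde O(d/(n\varepsilon)^2)$ of optimal private algorithms, and remains private however long it is run.

In Appendix A we show that the final perturbation cannot be dropped, and that a bound on the Hessian alone does not suffice for Theorem 2.

## 2. Setting and Preliminaries

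**Datasets.** Each example $z$ defines a differentiable loss $\ell(\cdot\,;z)$ on $\mathbb R^d$ with gradient $g_z$. We compare neighboring datasets $S=(z_1,\dots,z_{n-1},z)$ and $S'=(z_1,\dots,z_{n-1},z')$. Their common part is $S_0$, and $V(w)$ is the covariance matrix of $g_{z_i}(w)$ for $z_i$ uniform in $S_0$.

**Standard SGD.** Starting from a fixed $w_0$, each step draws an example $\hat z_t$ uniformly from the dataset, with replacement. The updates and the released point are
$$w_t=w_{t-1}-\eta\, g_{\hat z_t}(w_{t-1}),\qquad Y=w_T+rZ,\qquad Z\sim\mathcal N(0,I_d).$$
The draws and the intermediate iterates are not released.

**Privacy.** The releases on $S$ and $S'$ are *$(\varepsilon,\delta)$-indistinguishable* if
$$\Pr\nolimits_S(Y\in A)\le e^\varepsilon\Pr\nolimits_{S'}(Y\in A)+\delta$$
for every measurable $A$, and likewise with $S,S'$ exchanged. Differential privacy asks for this for every neighboring pair. Our guarantees hold for every pair that meets the stated conditions. Section 5.2 describes a setting in which all pairs do.

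**Additional notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$, and $a\cdot b=\sum_j a_jb_j$ without conjugation. Unless stated otherwise, $c,C$ and the constants in $O(\cdot)$ are absolute. The notation $\tilde O$ also hides logarithms.

## 3. Capturing Privacy for SGD

**The Gaussian benchmark.** Replacing $z$ by $z'$ shifts the mean gradient by $(g_{z'}-g_z)/n$. Suppose that the gradient noise were $\mathcal N(0,V)$. Then each step would be a Gaussian mechanism with signal-to-noise ratio $\Delta/n$, where $\Delta=|V^{-1/2}(g_z-g_{z'})|$. Over $T$ steps, the ratio would be $\Delta\sqrt T/n$. Thus privacy would last for about $n^2/\Delta^2$ steps, or $n/\Delta^2$ epochs.

An ordinary central limit theorem cannot justify this picture. Its additive error is far larger than any useful $\delta$, it accumulates over time, and non-convex dynamics can amplify it.

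**Steering by reweighting.** If the gradients are spread in all directions, then any small shift of the mean gradient can be imitated by slightly changing the sampling probabilities. We use this to steer the run on $S'$ so that it follows the run on $S$. Steering is cheap while the two runs are close. In turn, they stay close because a cheap reweighting rarely changes the drawn example. As in Barzilai and Shamir (2026), martingale concentration closes this loop. Controlling one copy of a process by a change of measure is known as asymptotic coupling (Hairer, 2002), and is related to the shifted divergences of Feldman et al. (2018). Here the control acts on the sampling distribution, since there is no Gaussian noise to shift.

**Discarding high frequencies.** Steering leaves a small gap between the runs, and containing this gap has a cost at every step. For analytic losses we avoid that cost. The discreteness of SGD shows up only at high frequencies, which the release cannot see. The condition number damps the intermediate frequencies, and analyticity prevents information from jumping across them. We can therefore filter the high frequencies out of every block of steps, with an exponentially small effect on the release. The filtered chain has nearly Gaussian transition densities, so standard privacy accounting applies to it.

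## 4. General Privacy Bounds

The assumptions concern a closed set $\mathcal W\subseteq\mathbb R^d$ and the $n+1$ examples that appear in $S$ or $S'$.

**Assumption 1 (Bounded gradients).** Every example's gradient has norm at most $G$ on $\mathcal W$. On each of the two datasets, $w_0,\dots,w_T\in\mathcal W$ with probability at least $1-p$.

**Definition 1.** The *gradient condition number* and the *leverage* are
$$\kappa=\frac{G^2}{\inf_{w\in\mathcal W}\lambda_{\min}(V(w))},\qquad \Delta=\max\Big\{1,\ \sup_{w\in\mathcal W}\big|V(w)^{-1/2}(g_z(w)-g_{z'}(w))\big|\Big\}.$$

We assume that $\kappa<\infty$. Barzilai and Shamir define the analogous ratio for gradients with respect to the pre-activations. Privacy concerns every parameter direction, so we use the covariance of the full gradient. Consequently $\kappa\ge d$, and the well-conditioned case is $\kappa=O(d)$. We always have $\Delta\le2\sqrt\kappa$, so the replaced example need not be typical.

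**Assumption 2 (Smooth losses).** Every example's gradient is $\beta$-Lipschitz on $\mathcal W$.

**Theorem 1.** *Under Assumptions 1 and 2, let $\delta\in(0,\frac12)$ and $\iota=\log(8T/\delta)$. Suppose that $\mu$ and $r$ satisfy*
$$4\sqrt{T+\kappa\iota}\,\Big(\frac\Delta n+35\,\eta\beta\kappa\iota\Big)\le\mu\le\frac14,\qquad r\ge\frac{35\,\eta G\sqrt\kappa\,\iota}{\mu}.$$
*Then the releases are $(\varepsilon,\ \delta+(1+e^\varepsilon)p)$-indistinguishable, where $\varepsilon=7\mu\sqrt{\log(8/\delta)}$.*

The proof is in Appendix B. For constant $\kappa$, the theorem allows $\eta\beta\approx1/n$ and $T\approx n^2$, up to logarithms. In this regime, small differences between trajectories can be amplified by a factor exponential in $n$. Even for convex losses, calibrating to the sensitivity would require $r\approx n\eta G$. Here $r\approx\eta G$ suffices.

For larger step sizes, a Hessian bound is not enough, because the loss can oscillate at the scale of one step (Appendix A). The next assumption excludes such oscillations.

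**Assumption 3 (Analytic losses).** For every $w\in\mathcal W$, every example's gradient extends from the real to the complex ball of radius $\varrho$ around $w$, as a holomorphic map of norm at most $G$.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Under Assumptions 1 and 3, let $\delta\in(0,\frac12)$, $H=\kappa+\log(n/\delta)$ and $\mu=1.01\,\Delta\sqrt T/n$. Suppose that $\mu\le1$ and*
$$T\ge H^C,\qquad \eta G\le\varrho H^{-C},\qquad r\ge C\eta G\sqrt{d\log H+\log(n/\delta)}.$$
*Then the releases are $(\varepsilon,\delta+p)$-indistinguishable, where*
$$\varepsilon=\mu\sqrt{2\log(2/\delta)}+2\mu^2.$$

The proof is in Appendix C. Up to the factor $1.01$, the parameter $\mu$ is the Gaussian benchmark of Section 3, and Appendix A shows that it cannot be improved. The required $r$ depends on neither $T$ nor $\varepsilon$. Its only role is to hide the discreteness of SGD.

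## 5. Applications

Proofs for this section are in Appendix D.

### 5.1 Single Neurons

Consider examples $(x,y)$ with $|x|\le1$ and $y=\pm1$, and the loss
$$\ell(w;x,y)=\phi(y\,w\cdot x)+\tfrac\lambda2|w|^2,\qquad\lambda\in(0,1].$$
Here $\phi$ is either the logistic loss $\log(1+e^{-t})$ or the non-convex sigmoid loss $1/(1+e^t)$. We take $d\geq 2$, $w_0=0$ and $\eta\le\frac12$. In this subsection, constants may depend on $\lambda$.

**Proposition 3.** *Let $S$ have $n\ge Cd$ inputs, drawn independently and uniformly from the unit sphere. With probability at least $1-e^{-cn}$, the following holds for all labels and all neighbors $S'$. Assumptions 1–3 are satisfied on $\mathcal W=\{|w|\le1/\lambda\}$ with $p=0$, $G=3$, $\beta=2$ and $\varrho=1$, and $\kappa\le Cd$.*

On this event, both theorems protect every example against an arbitrary replacement. For the logistic loss, SGD also forgets its early steps, which removes the dependence on $T$.

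**Corollary 4.** *Consider the logistic loss on the event of Proposition 3. Let $\varepsilon\in(0,1)$, $\delta\in(0,\frac12)$ and $n\varepsilon\ge(d+\log(n/\delta))^{C}$. There are choices*
$$\eta=\Theta\Big(\frac{d\log^2(n/\delta)}{n^2\varepsilon^2}\Big),\qquad r=\tilde O(\eta\sqrt d),\qquad T_0=\tilde O(1/\eta)$$
*such that for every $T\ge T_0$, the release is $(\varepsilon,\delta)$-indistinguishable from the release on any neighbor. Its expected excess empirical risk is $O(\eta)$.*

Up to logarithms, this is the minimax rate for private strongly convex optimization (Bassily et al., 2014). Output perturbation attains it with noise of order $1/n$, whereas here $r$ is of order $1/n^2$.

### 5.2 Worst-Case Privacy with Public Data

Some condition on the data is necessary. If the common gradients do not vary in some direction, nothing masks the influence of $z$ in that direction. However, the condition need not involve the private examples.

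**Corollary 5.** *Suppose that at least half of the examples are fixed and public, and have gradient condition number $\kappa_0$. Suppose that the assumptions of Theorem 1 or Theorem 2 hold, with the same constants, for all values of the private examples. Then that theorem gives differential privacy for all private datasets, with $\kappa$ replaced by $2\kappa_0$ and $\Delta$ by $2\sqrt{2\kappa_0}$.*

## 6. Discussion and Some Open Questions

We showed that well-conditioned sampling noise protects individual examples as Gaussian noise would. The results have clear limits. They require a non-singular gradient covariance, and hence $n>d$. The exponent $C$ that we obtain in Theorem 2 is in the hundreds, so that theorem is informative only when $n$ is very large relative to $d$. We have also treated only batch size one and a constant step size.

It remains to find the correct powers of $\kappa$ in the step-size conditions and in $r$. Another question is whether, for generic data, rounding to finite precision can replace the final perturbation. Finally, for overparameterized models, it would be interesting to identify which functions of the weights are still protected.

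## Appendix A. Limitations of Sampling Noise

All three examples have $w_0=0$ and $\mathcal W=\mathbb R^d$.

**The Gaussian benchmark cannot be beaten.** Take linear losses in dimension one. Let the gradients in $S_0$ be $\pm\sigma$ in equal numbers, for a fixed $\sigma\le1$, and let $g_z=1$ and $g_{z'}=-1$. Then $\Delta=2/\sigma=2\sqrt\kappa$. The two releases have means $\mp\eta T/n$ and variance $\eta^2T(\sigma^2+O(1/n))+r^2$.

Let $n\to\infty$ with $\Delta\sqrt T/n\to\mu_*>0$ and $r=o(\eta\sqrt T)$. By the central limit theorem, after a common affine normalization the releases converge to $\mathcal N(0,1)$ and $\mathcal N(\mu_*,1)$. Threshold tests therefore rule out any guarantee better than that of this Gaussian pair.

**The final perturbation is necessary.** In the same example, take $\sigma=1$, $g_z=1$, $g_{z'}=\frac12$ and $T\ge n$. On $S$ we have $w_T\in\eta\mathbb Z$. On $S'$ we have $w_T\in\eta(\mathbb Z+\frac12)$ whenever $z'$ is drawn an odd number of times. This has probability $\frac12(1-(1-2/n)^T)>0.43$.

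If $r\le\eta/20$, the event $\operatorname{dist}(Y,\eta\mathbb Z)>\eta/4$ has probability below $10^{-6}$ on $S$ and above $0.4$ on $S'$. So $r=\Omega(\eta G)$ is needed even when $\kappa=1$.

**The step-size term in Theorem 1 is necessary.** Let $d=2$ and $\eta\beta\le1$. For $s\in\mathbb R^2$, define
$$\ell(w;s)=-s\cdot w-\eta F(w/\eta),\qquad F(x,y)=\frac{\eta\beta}{10}\Big(y-\frac{\cos^2(\pi x)\sin(2\pi y)}{2\pi}\Big).$$
These losses are $\beta$-smooth. Let $S_0$ contain the four vectors $s\in\{\pm1\}^2$ in equal numbers, and let $z=(0,0)$ and $z'=(\frac12,0)$. We may take $G=2$, so that $\kappa=4$. In the coordinates $(x,y)=w/\eta$, a step adds $s+\nabla F(x,y)$.

On $S$, the iterates remain in $\mathbb Z^2$, where $\nabla F=0$. Hence $y_T=O(\sqrt T)$ in probability.

On $S'$, the coordinate $x$ remains in $\frac12\mathbb Z$, where $\partial_xF=0$. It switches between integers and half-integers with probability $1/n$ per step. If $T/n\to\infty$, the fraction of time that it spends at half-integers tends to $\frac12$ in probability. There $\partial_yF=\eta\beta/10$, and $\partial_yF\ge0$ everywhere. Hence $y_T\ge\eta\beta T/30-O(\sqrt T)$ in probability.

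If also $\eta\beta\sqrt T\to\infty$ and $r=O(\eta\sqrt T)$, the total variation distance between the releases tends to one. This holds even when $\sqrt T/n\to0$.

## Appendix B. Proof of Theorem 1

In this appendix and the next, we measure lengths in units of $\eta G$. A step on example $z$ is then $w\mapsto w+X_z(w)$, with $|X_z|\le1$ on $\mathcal W$. We write $X_i=X_{z_i}$, and now let $\bar X(w)$ and $V(w)$ denote the mean and covariance of the steps over $S_0$. Thus $V(w)\succeq I/\kappa$ on $\mathcal W$, and $\Delta$ is unchanged.

We use the following consequence of Pinelis (1994, Theorem 3.4). Suppose that martingale differences $d_j$ in a Euclidean space satisfy $|d_j|\le b$ and $\sum_j\mathbb E[|d_j|^2\mid\text{past}]\le v$. Then
$$\Pr\Big(\Big|\sum_jd_j\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).\tag{1}$$

The maps $X_z$ are $\eta\beta$-Lipschitz on $\mathcal W$. Set
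$$R=35\sqrt\kappa\,\iota,\qquad\nu=4\Big(\frac\Delta n+\eta\beta\sqrt\kappa R\Big),\qquad a=\frac{\nu}{4\sqrt\kappa R}.$$
The hypotheses give $\nu\sqrt{T+\kappa\iota}\le\mu$ and $R/r\le\mu$. In particular, $\sqrt\kappa\,\nu\le\frac14$.

**The reweighting.** We construct a run $w_t$ on $S$ and a run $w'_t$ on $S'$, with gap $e_t=w_t-w'_t$. Steering stops the first time that either run leaves $\mathcal W$ or $|e_t|>R$. Before that time, define
$$b_t=\frac1n\sum_{\hat z\in S}X_{\hat z}(w_t)-\frac1n\sum_{\hat z\in S'}X_{\hat z}(w'_t)+ae_t,$$
$$h_t(i)=\frac n{n-1}\,b_t\cdot V(w'_t)^{-1}\big(X_i(w'_t)-\bar X(w'_t)\big)\quad(i<n),\qquad h_t(n)=0.$$
From that time on, let $h_t=0$. While steering, we have
$$|V(w'_t)^{-1/2}b_t|\le\frac\Delta n+\sqrt\kappa\,(\eta\beta+a)R\le\frac\nu2,$$
and therefore
$$\sum_ih_t(i)=0,\qquad\frac1n\sum_{i<n}h_t(i)X_i(w'_t)=b_t,\qquad\frac1n\sum_ih_t(i)^2\le\nu^2,\qquad|h_t(i)|\le2\sqrt\kappa\,\nu\le\frac12 .$$

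Define two probability measures on the indices $(i_t,i'_t)$ used by the two runs, together with a point $Y$.

- Under $P$, the pair $(i_t,i'_t)$ is a maximal coupling of the uniform distribution and the distribution $(1+h_t)/n$. Finally, $Y\sim\mathcal N(w_T,r^2I)$.
- Under $Q$, the index $i'_t$ is uniform, and $i_t$ has the same conditional law given $i'_t$ and the past as under $P$. Finally, $Y\sim\mathcal N(w'_T,r^2I)$.

Then $Y$ is distributed as the release on $S$ under $P$, and as the release on $S'$ under $Q$.

**Bounding the gap.** We work under $P$. While steering, the increment $e_{t+1}-e_t$ has conditional mean $-ae_t$ and norm at most $2$. Its norm is at most $\eta\beta R\le\nu/4$ unless $i_t\ne i'_t$ or $i_t=n$. These two events have probabilities at most $\nu/2$ and $1/n\le\nu/4$. So the conditional second moment of the increment is at most $4\nu$.

Let $d_t$ be the centered increment, set to zero once steering has stopped. Up to and including the stopping time,
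$$e_t=\sum_{j<t}(1-a)^{t-1-j}d_j.$$
For each $t$, apply (1) with $b=4$ and $v=4\nu/a=16\sqrt\kappa R$. The probability that steering stops because $|e_t|>R$ is then at most $2Te^{-R/(35\sqrt\kappa)}=\delta/4$.

**Bounding the likelihood ratio.** Let $x=\log(8/\delta)\le\iota$. The indices contribute
$$\sum_t\log(1+h_t(i'_t))\le\sum_th_t(i'_t)$$
to $\log(dP/dQ)$. Under $P$, each $h_t(i'_t)$ has conditional mean at most $\nu^2$ and second moment at most $\frac32\nu^2$. By (1) with $b=4\sqrt\kappa\,\nu$, except with probability $\delta/4$ this contribution is at most
$$T\nu^2+\sqrt{3T\nu^2x}+\tfrac83\sqrt\kappa\,\nu x\ \le\ \mu^2+4.4\,\mu\sqrt x=:\varepsilon_1 .$$

Given the indices, the contribution of $Y$ is Gaussian, with variance $|e_T|^2/r^2$ and mean equal to half its variance. If $|e_T|\le R$, it is at most $\varepsilon_2:=\mu^2/2+\mu\sqrt{2x}$ except with probability $\delta/4$. Note that $\varepsilon_1+\varepsilon_2\le\varepsilon$.

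**Putting everything together.** The run $w_t$ leaves $\mathcal W$ with $P$-probability at most $p$. The run $w'_t$ leaves $\mathcal W$ with $Q$-probability at most $p$. Hence the $P$-probability that $w'_t$ leaves $\mathcal W$ while the indices contribute at most $\varepsilon_1$ is at most $e^{\varepsilon}p$.

It follows that $dP/dQ\le e^\varepsilon$ outside an event of $P$-probability at most $\delta+(1+e^\varepsilon)p$. This gives one of the two required inequalities. Exchanging $S$ and $S'$ gives the other. ∎

## Appendix C. Proof of Theorem 2

Density approximations for Markov chains usually assume that the noise has an absolutely continuous component (Konakov and Mammen, 2000; Bally and Rey, 2016). The noise of SGD has none, so we prove a local limit theorem for a filtered chain instead.

### C.1 Parameters

For a large absolute constant $C_0$, set
$$m=\big\lceil C_0(d\log H+\log(n/\delta))\big\rceil,\qquad M=\lceil(C_0H)^2\rceil,\qquad N_0=M^{24}.$$
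We may assume that $r^2=4000m$, since any further noise is post-processing. Because $H\ge2$ and $d\le\kappa$, choosing $C_0$ large ensures that
$$\max\{2\kappa,\,r^2\}\le M,\qquad (12N_0)^d\le e^m,\qquad (n/\delta)^{10}\le e^m,$$
and that $m$ and $M$ exceed any required absolute constant. We then choose $C$ in the theorem so large that $n\ge\sqrt T\ge2N_0$ and, in our units, $\varrho\ge M^{121}$. Split the $T$ steps into $B$ blocks, each of some length $N\in[N_0,2N_0]$.

Let $\mathcal W^+$ be the set of real points within distance $N_0$ of $\mathcal W$. On the complex ball of radius $\varrho/2$ around any $w\in\mathcal W^+$, every example's step is holomorphic and bounded by $1$. By Cauchy's estimate it is also $(4/\varrho)$-Lipschitz there. Hence, for $w\in\mathcal W^+$ and $h=X_{z'}(w)-X_z(w)$,
$$V(w)\succeq I/M,\qquad|V(w)^{-1/2}h|\le(1+M^{-8})\Delta.\tag{2}$$

A *scheme* is a sequence of $N$ independent examples $\hat z_1,\dots,\hat z_N$. Each is uniform on $S$ or uniform on $S'$, except that one of them may be fixed to $z$ or to $z'$.

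### C.2 Freezing the Gradients

The first lemma replaces SGD over one block by a sum of independent vectors. The error is multiplicative, which matters because the characteristic function can be exponentially small.

**Lemma 6.** *Run a scheme from $w\in\mathcal W^+$. Let $D$ be its displacement, and let $D^0=\sum_{t\le N}X_{\hat z_t}(w)$. For all $\zeta\in\mathbb C^d$ with $|\zeta|\le\frac14$,*
$$\mathbb Ee^{i\zeta\cdot D}=(1+O(1/N))\,\mathbb Ee^{i\zeta\cdot D^0}.$$

*Proof.* For complex $\tau$ with $|\tau|\le\Lambda:=\varrho/(4N^2)$, define
$$v_0=0,\qquad v_t=v_{t-1}+X_{\hat z_t}(w+\tau v_{t-1}).$$
Since $|v_t|\le t$, these are well-defined holomorphic functions of $\tau$. We have $v_N(0)=D^0$ and $v_N(1)=D$. Also $|v_N(\tau)-D^0|\le N\cdot(4/\varrho)\cdot\Lambda N=1$. By Cauchy's estimate,
$$e^{i\zeta\cdot(v_N(\tau)-D^0)}=1+\sum_{j\ge1}c_j\tau^j,\qquad|c_j|\le2\Lambda^{-j}.$$

Say that a function of $(\hat z_1,\dots,\hat z_N)$ has *degree at most $q$* if it is a sum of functions of at most $q$ draws each. We claim that the coefficient of $\tau^j$ in $v_t$ has degree at most $j+1$.

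To prove this by induction on $t$, expand $X_{\hat z_t}$ around $w$. A term of order $\tau^j$ involves $\hat z_t$ and some number $l$ of coefficients of $v_{t-1}$, whose orders sum to $j-l$. Its degree is at most $1+(j-l)+l$, as claimed. Since $j+1\le2j$ for $j\ge1$, expanding the exponential shows that $c_j$ has degree at most $2j$.

Let $f_t=e^{i\zeta\cdot X_{\hat z_t}(w)}$. Since $|f_t-1|<0.3$, the variables $u_t=f_t/\mathbb Ef_t-1$ are independent, centered and bounded by $1$. We have
$$\mathbb E\big[c_je^{i\zeta\cdot D^0}\big]=\mathbb Ee^{i\zeta\cdot D^0}\sum_{I\subseteq[N]}\mathbb E\Big[c_j\prod_{t\in I}u_t\Big].$$
Terms with $|I|>2j$ vanish, so the sum has modulus at most $2\Lambda^{-j}(N+1)^{2j}$. Summing over $j\ge1$ gives a relative error of $O(N^4/\varrho)=O(1/N)$. ∎

### C.3 A Filtered Local Limit Theorem

Let $\Gamma f(w)=\mathbb Ef(w+rZ)$. We use the two filters $\Psi_j=I-(I-\Gamma)^j$ with $j\in\{1,m\}$. Each is convolution with a signed mixture $\psi$ of the Gaussians $\mathcal N(0,lr^2I)$, $1\le l\le m$. The mixture has total mass $1$ and total absolute weight at most $2^m$. Its Fourier transform is
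$$\hat\psi(\zeta)=1-(1-e^{-r^2\zeta\cdot\zeta/2})^j.$$

For a scheme started at $w$, let $k(w,\cdot)$ be the density of the law of $w+D$ convolved with $\psi$. For $w\in\mathcal W^+$, put $\Sigma=NV(w)$ and $\bar y=y-w-N\bar X(w)$. Let $\gamma(y)$ be the $\mathcal N(0,\Sigma)$ density at $\bar y$, and define the *bulk*
$$\mathcal B=\{y:\ \bar y\cdot\Sigma^{-1}\bar y\le40m\}.$$
Both $\gamma$ and $\mathcal B$ depend on the data only through $S_0$.

**Lemma 7.** *For $w\in\mathcal W^+$ and either filter, the following hold.*

*(a) For every scheme, $k/\gamma=1+O(M^{-9})$ on $\mathcal B$.*

*(b) For every scheme, $\int_{\mathcal B^c}|k|\le e^{-3m}$.*

*(c) Let $k_S$ and $k_{S'}$ be the densities for SGD on $S$ and on $S'$, and let $\mu_N=\Delta\sqrt N/n$. On $\mathcal B$,*
$$\frac{k_{S'}-k_S}{\gamma}=\frac Nn\,h\cdot\Sigma^{-1}\bar y+O(M^{-8}\mu_N).$$

*Proof.* Apply Lemma 6, and expand the logarithm of each factor of $\mathbb Ee^{i\zeta\cdot D^0}$. Since $N\le n$, for $|\zeta|\le\frac14$ we get
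$$\varphi(\zeta):=\mathbb Ee^{i\zeta\cdot(D-N\bar X)}=\exp\Big(-\tfrac12\zeta\cdot\Sigma\zeta+O\big(N|\zeta|^3+|\zeta|+1/N\big)\Big).\tag{3}$$
The function $\hat\psi\varphi$ is entire and has Gaussian decay in real directions. So for any real $\theta$, Fourier inversion and a contour shift give
$$k(w,y)=(2\pi)^{-d}\int_{\mathbb R^d}\hat\psi(\zeta)\varphi(\zeta)e^{-i\zeta\cdot\bar y}\,d\xi,\qquad\zeta=\xi+i\theta.\tag{4}$$
For $y\in\mathcal B$, take $\theta=-\Sigma^{-1}\bar y$. Then $|\theta|\le M/\sqrt N\le M^{-11}$, and $|\hat\psi(\zeta)|\le2^{m+1}e^{-r^2|\xi|^2/2}$.

*High frequencies, $|\xi|>\frac15$.* By (3) at $i\theta$,
$$|\varphi(\zeta)e^{-i\zeta\cdot\bar y}|\le\varphi(i\theta)e^{\theta\cdot\bar y}\le2.$$
This region therefore contributes at most $2^{m+2}e^{-r^2/100}$ to (4).

*Intermediate frequencies, $M^{-4}<|\xi|\le\frac15$.* Let $X$ be a frozen step on a uniformly drawn example, and let $\tilde X$ be an independent copy. By (2),
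$$|\mathbb Ee^{i\xi\cdot X}|^2=\mathbb E\cos\big(\xi\cdot(X-\tilde X)\big)\le1-c\operatorname{Var}(\xi\cdot X)\le1-c'M^{-9}.$$
Passing from $\xi$ to $\zeta$ changes each centered factor by $O(M^{-11})$. By Lemma 6, $|\varphi(\zeta)|\le e^{-c''NM^{-9}}$. Also $|e^{-i\zeta\cdot\bar y}|\le1$. Combining the two regions,
$$\text{the frequencies }|\xi|>M^{-4}\text{ contribute at most }e^{-30m}\text{ to (4).}\tag{5}$$
The same argument proves (5) for every $y\in\mathbb R^d$ when $\theta=0$. On the bulk, $\gamma\ge(2\pi N)^{-d/2}e^{-20m}$, so this contribution is $O(\gamma/N)$.

*Low frequencies, $|\xi|\le M^{-4}$.* Here $|\hat\psi(\zeta)-1|\le|\zeta|$. Hence $\hat\psi\varphi=\exp(-\frac12\zeta\cdot\Sigma\zeta+E)$, where $E$ obeys the error bound in (3). Our choice of $\theta$ gives
$$-\tfrac12\zeta\cdot\Sigma\zeta-i\zeta\cdot\bar y=-\tfrac12\xi\cdot\Sigma\xi-\tfrac12\bar y\cdot\Sigma^{-1}\bar y.$$
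Write $\xi=\Sigma^{-1/2}s$ with $s\sim\mathcal N(0,I_d)$, and let $\mathbb E_*$ denote expectation restricted to the event $|\xi|\le M^{-4}$. This event is symmetric and has probability $1-O(1/N)$. We obtain
$$k/\gamma=\mathbb E_*e^{E}+O(1/N).\tag{6}$$
Since $|\zeta|\le\sqrt{M/N}\,(|s|+\sqrt M)$, on this event
$$|E|=O\Big(\frac{M^{3/2}(|s|+\sqrt M)^3}{\sqrt N}\Big)\qquad\text{and}\qquad|E|=O\Big(1+\frac{|s|^2}{M^3}\Big).$$
As $d\le M$, the inequality $|e^E-1|\le|E|e^{|E|}$ yields
$$(\mathbb E_*|e^E-1|^2)^{1/2}=O(M^3/\sqrt N)=O(M^{-9}).\tag{7}$$
This proves (a).

For (b), consider one Gaussian component of $\psi$, and let $U=\Sigma^{-1/2}(D-N\bar X+\sqrt l\,rZ)$. For a unit vector $v$ and $t=\sqrt{10m}$, equation (3) gives $\mathbb Ee^{tv\cdot U}\le4e^{t^2/2}$. A Chernoff bound over a $\frac12$-net of the sphere gives $\Pr(|U|>2t)\le4\cdot5^de^{-5m}$. Multiplying by the total weight $2^m$ proves (b).

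For (c), replace the $N$ draws one at a time. This gives
$$k_{S'}-k_S=\frac1n\sum_{t=1}^N\big(k^{t,z'}-k^{t,z}\big).$$
Here $k^{t,z}$ corresponds to the scheme that uses $S'$ before step $t$, the example $z$ at step $t$, and $S$ afterwards. The frozen sums of the two schemes in each term differ by exactly $h$. By Lemma 6, the ratio of their characteristic functions is $1+i\zeta\cdot h+O(|\zeta|^2+1/N)$. As in (6),
$$\frac{k^{t,z'}-k^{t,z}}\gamma=\mathbb E_*\Big[e^E\big(i\zeta\cdot h+O(|\zeta|^2+1/N)\big)\Big]+O(1/N).$$

By symmetry, $\mathbb E_*[i\zeta\cdot h]=h\cdot\Sigma^{-1}\bar y+O(1/N)$. The $L^2$ norms of $\zeta\cdot h$ and $|\zeta|^2$ are $O(\Delta\sqrt{M/N})$ and $O(M^2/N)$, respectively. By (7) and Cauchy–Schwarz, the last display equals $h\cdot\Sigma^{-1}\bar y+O(M^{-8}\Delta/\sqrt N)$. Summing over $t$ proves (c). ∎

### C.4 Filtering Does Not Affect the Release

To restrict attention to $\mathcal W^+$, we use the smooth cutoff
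$$\chi(w)=\Pr\big(\operatorname{dist}(w+M^4Z,\mathcal W)\le N_0/4\big).$$
It is at least $1-e^{-10m}$ on $\mathcal W$, and at most $e^{-10m}$ at distance $N_0/3$ or more from $\mathcal W$. As a Gaussian convolution of an indicator, it extends to an entire function with $|\chi(w)|\le\exp(|\operatorname{Im}w|^2/(2M^8))$.

**Lemma 8.** *Let $K$ be the Markov operator of one block of SGD on $S$ or on $S'$, and let $\Psi$ be either filter. If $\|f\|_\infty\le1$ and $u=\chi K\Psi f$, then $\|u-\Psi_mu\|_\infty\le e^{-2m}$.*

*Proof.* We have $u(w)=\chi(w)\int k(w,y)f(y)\,dy$, and $|u|\le2^m\chi$. Fix a real point $w_*$. Up to sign, $(u-\Psi_mu)(w_*)=(I-\Gamma)^mu(w_*)$ is the expected mixed finite difference of $u$ with independent increments $rZ_1,\dots,rZ_m$. This difference has $2^m$ terms.

The event $\max_j|Z_j|>M$ contributes at most $4^mme^{-cM^2}$. Outside this event, each increment has norm at most $M^{3/2}$, and all evaluation points are within $M^3$ of $w_*$. If $\operatorname{dist}(w_*,\mathcal W)\ge N_0/2$, the finite difference is at most $4^me^{-10m}$, and we are done. Otherwise, all evaluation points lie in $\mathcal W^+$.

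Let $\Phi$ be the random $N$-step map of SGD, and define
$$\tilde u(w)=\frac{\chi(w)}{(2\pi)^d}\int_{|y-w_*|\le3N}f(y)\int_{|\xi|\le M^{-4}}\hat\psi(\xi)\,\mathbb Ee^{i\xi\cdot(\Phi(w)-y)}\,d\xi\,dy .$$
At the evaluation points, restricting $y$ changes $u$ by at most $2^me^{-10m}$, because $|D|\le N$. By (5), restricting $\xi$ changes it by at most $(6N)^de^{-30m}\le e^{-29m}$. It remains to bound the finite difference of $\tilde u$.

On the complex ball $|w-w_*|\le M^4$, the map $\Phi$ is holomorphic with Lipschitz constant at most $(1+4/\varrho)^N\le2$. Since $\Phi(w_*)$ is real, we have $|\operatorname{Im}\Phi(w)|\le2M^4$ there. Also $|\hat\psi|\le1$ on $\mathbb R^d$. Hence $\tilde u$ is holomorphic on this ball and bounded by $2e^{m+2}$.

Apply Cauchy's estimate on polydiscs with radii $M^4/(2m)$. It bounds the finite difference of $\tilde u$ by
$$2e^{m+2}\Big(\frac{2m\,M^{3/2}}{M^4}\Big)^m\le e^{-3m}.$$
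Adding all contributions proves the lemma. ∎

### C.5 Proof of the Theorem

**A surrogate chain.** Use the filter $\Psi_m$ in blocks $b<B$ and the filter $\Psi_1=\Gamma$ in block $B$. Denote the filter of block $b$ by $\Psi^{(b)}$, and its SGD operator by $K_b$. For $w\in\mathcal W^+$, let $q_S(w,\cdot)$ be $k_S(w,\cdot)$ restricted to the bulk and normalized. By Lemma 7, it is a probability density within $2e^{-3m}$ of $k_S$ in $L^1$.

At the start of each block, the surrogate chain survives with probability $\chi(w)\mathbf 1\{w\in\mathcal W^+\}$, and then moves according to $q_S$. Otherwise it enters an absorbing state. Let $Q_b$ be its sub-Markov operator for block $b$. For $\|f\|_\infty\le1$,
$$\|Q_bf-\chi K_b\Psi^{(b)}f\|_\infty\le2e^{-3m}.\tag{8}$$

Fix a measurable set $A$. Put $f_{B+1}=\mathbf 1_A$ and $f_b=Q_bf_{b+1}$, so that $0\le f_b\le1$. For $b<B$, equation (8) and Lemma 8 give
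$$\|f_{b+1}-\Psi_mf_{b+1}\|_\infty\le2^m\cdot2e^{-3m}+e^{-2m}.$$
Using (8) again, we get $\|f_b-\chi K_bf_{b+1}\|_\infty\le e^{-m}$. Equation (8) also gives $\|f_B-\chi K_B\Gamma\mathbf 1_A\|_\infty\le e^{-m}$.

The operators $\chi K_b$ are contractions in the supremum norm. Hence $f_1(w_0)$ is within $Te^{-m}$ of $(\chi K_1\cdots\chi K_B\Gamma\mathbf 1_A)(w_0)$. The latter is the expectation of $\mathbf 1\{Y\in A\}$ times the product of $\chi$ over the starting points of the blocks. Let $\pi_S(A)=f_1(w_0)$ be the probability that the surrogate ends in $A$. We conclude that
$$\pi_S(A)-Te^{-m}\ \le\ \Pr\nolimits_S(Y\in A)\ \le\ \pi_S(A)+p+2Te^{-m}.\tag{9}$$
The same holds for $S'$.

**Privacy of one block.** Fix $w\in\mathcal W^+$, and write $q_{S'}/q_S=1+\mu_NW$ on the bulk. Then $\mathbb E_{q_S}W=0$. Lemma 7, together with $e^{-3m}\le M^{-8}\mu_N$, gives
$$q_S\le(1+O(M^{-8}))\gamma,\qquad W=W_0+O(M^{-8}),\qquad W_0=\frac{\sqrt N}{\Delta}\,h\cdot\Sigma^{-1}\bar y .$$
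By (2), under $\gamma$ the variable $W_0$ is a centered Gaussian with variance at most $1+O(M^{-8})$. Moreover, $|W|=O(\sqrt M)$ on the bulk. We claim that
$$\mathbb E_{q_S}e^{tW}\le e^{1.01t^2/2}\qquad\text{for all }t\ge0.\tag{10}$$
For $t\ge1/M$, comparison with $\gamma$ bounds the left side by $\exp(t^2/2+O(M^{-8})(1+t+t^2))$, which suffices. For $t<1/M$, we have $|tW|=O(M^{-1/2})$. Taylor's formula and $\mathbb E_{q_S}W=0$ then bound the left side by $1+(1+O(M^{-1/2}))t^2/2$, which also suffices.

**Composition.** We finish with the usual moment argument (Abadi et al., 2016; Mironov, 2017). The two surrogates have the same survival probabilities. So the likelihood ratio $L$ of their paths is the product of the factors $1+\mu_NW$ over the surviving blocks. Applying (10) block by block gives, for $\alpha\ge1$,
$$\mathbb E_SL^\alpha\le\exp\Big(\frac{1.01\,\alpha^2\Delta^2T}{2n^2}\Big)\le e^{\alpha^2\mu^2/2}.$$
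With $\alpha=\varepsilon/\mu^2$, we obtain
$$\Pr\nolimits_{S'}(L>e^\varepsilon)\le e^{-(\alpha-1)\varepsilon}\,\mathbb E_SL^\alpha\le\exp\Big(-\frac{\varepsilon(\varepsilon-2\mu^2)}{2\mu^2}\Big)\le\frac\delta2 .$$
Thus $\pi_{S'}(A)\le e^\varepsilon\pi_S(A)+\delta/2$. By (9),
$$\Pr\nolimits_{S'}(Y\in A)\le e^\varepsilon\Pr\nolimits_S(Y\in A)+\frac\delta2+p+(2+e^\varepsilon)Te^{-m}.$$
Since $\mu\le1$, we have $T\le n^2$ and $e^\varepsilon=O(1/\delta)$. So the last term is at most $\delta/2$. Exchanging $S$ and $S'$ completes the proof. ∎

## Appendix D. Applications: Proofs for Section 5

We return to the original units.

**Proof of Proposition 3.** The gradient is $y\phi'(y\,w\cdot x)x+\lambda w$. For both losses, $\phi'$ is holomorphic and bounded by $1$ on the strip $|\operatorname{Im}t|\le1$, and $|\phi''|\le\frac14$ on the real line. This gives the stated $G$, $\beta$ and $\varrho$. The ball $\mathcal W$ is invariant because $|w_t|\le(1-\eta\lambda)|w_{t-1}|+\eta$.

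Let $a=\min_{|t|\le1/\lambda}|\phi'(t)|>0$. For a unit vector $v$, consider the sets
$$\{x:\sqrt d\,|v\cdot x|\le a/4\}\qquad\text{and}\qquad\{x:\sqrt d\,|v\cdot x|\ge1/2\}.$$
Each has probability at least $3q$, for a constant $q>0$ depending only on $\lambda$. As $v$ varies, these sets form a class of VC dimension $O(d)$. By uniform convergence, with probability at least $1-e^{-cn}$ each of them contains at least $2qn$ inputs. Each therefore contains a fraction at least $q$ of any $S_0$.

The quantity $|y\phi'(y\,w\cdot x)\,v\cdot x|$ is at most $a/(4\sqrt d)$ on the first set and at least $a/(2\sqrt d)$ on the second. Hence $v\cdot V(w)v\ge q^2a^2/(16d)$ for all $w\in\mathcal W$, whatever the labels are. ∎

**Proof of Corollary 4.** Let $\eta=C_1d\log^2(n/\delta)/(n\varepsilon)^2$, and let $r$ be the value required by Theorem 2 with $\delta/2$ in place of $\delta$. Set
$$T_0=\Big\lceil\frac1{\eta\lambda}\log\frac{10n^2}{\lambda\delta}\Big\rceil.$$
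Each SGD step is a $(1-\eta\lambda)$-contraction. Compare the $T$-step run with a run that starts at $0$ and uses only the last $T_0$ draws. Their endpoints differ by at most $\delta/(10n^2)\le r\delta/10$. So their releases are within total variation distance $\delta/10$.

For the shorter run, $\mu=O(\sqrt{dT_0}/n)$. If $C_1$ is large, this is at most a small constant times $\varepsilon/\sqrt{\log(n/\delta)}$. The remaining hypotheses of Theorem 2 follow from the lower bound on $n\varepsilon$. The shorter runs are therefore $(\varepsilon,\delta/2)$-indistinguishable. Since $\delta/2+(1+e)\delta/10\le\delta$, the privacy claim follows.

Let $w^*$ be the empirical minimizer. Strong convexity gives
$$\mathbb E|w_t-w^*|^2\le(1-2\eta\lambda)\,\mathbb E|w_{t-1}-w^*|^2+\eta^2G^2,$$
and so $\mathbb E|w_T-w^*|^2=O(\eta)$. By smoothness, the expected excess risk of $Y$ is $O(\eta+dr^2)=O(\eta)$. ∎

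**Proof of Corollary 5.** By the law of total variance, $V(w)$ dominates half the covariance of the public gradients. Hence $\kappa\le2\kappa_0$ and $\Delta\le2\sqrt{2\kappa_0}$ for every pair of datasets that differ in a private example. Both proofs use $\kappa$ and $\Delta$ only as upper bounds. ∎
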